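# A short proof of the local convergence theorem for the deformed Halley method under Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros and George gave a convergence ball and error estimates for the deformed Halley method in Banach space. They assume that the first Fréchet derivative is bounded, Hölder continuous and invertible at the solution, and that a parameter $\alpha$ of the method is close enough to $-1$. We give a short proof of their theorem, with the same hypotheses, radius and estimates. After the equation is normalized at the current iterate, one inequality bounds the errors of all three points computed in a step. Two examples are included.

*Keywords:* deformed Halley method, Banach space, convergence ball, affine invariance.

*2020 MSC:* 65J15, 47J25, 49M15.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $F:D\subseteq X\to Y$ be Fréchet differentiable. A solution $x^*$ of

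$$F(x)=0 \tag{1.1}$$

must usually be computed by iteration. A local convergence theorem supplies a ball about $x^*$ in which every starting point succeeds, together with bounds on the errors.

The deformed Halley method (DHM) has parameters $\alpha\in\mathbb R$ and $\lambda\in(0,1]$. Starting from $x_0$, it computes

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n+\alpha F'(x_n)^{-1}F(x_n),\\
H_n&=\lambda^{-1}F'(x_n)^{-1}\bigl[F'(x_n+\lambda(z_n-x_n))-F'(x_n)\bigr],\\
x_{n+1}&=y_n+\tfrac12H_n\bigl(I-\tfrac12H_n\bigr)^{-1}(y_n-x_n).
\end{aligned}\tag{1.2}
$$

The difference quotient in $H_n$ replaces the second derivative in Halley's method. The scheme goes back to Zhao and Wu [12], whose semilocal analysis imposes conditions on $F''$. Argyros and George [1, Theorem 2.1] obtained a local theorem with conditions on $F'$ alone. It applies, for instance, to

$$F(x)=x+\tfrac23\,x|x|^{1/2},\qquad D=[-1,1], \tag{1.3}$$

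which has no second derivative at its zero. Related local results appear in [2, 10], whose proofs we have not examined. For Newton's method under a Hölder condition, see [5].

The proof in [1] treats $y_n$, $z_n$, $H_n$ and $x_{n+1}$ by four separate chains of inequalities. Each chain passes through $F'(x^*)$, and two integral representations are used. Later work on other methods, such as [9], also proceeds substep by substep. We know of no earlier shorter proof of the theorem in [1].

Our proof rests on two observations.

* For $G=F'(x_n)^{-1}F$ we have $G'(x_n)=I$. Once the hypotheses are transferred to $G$, the operator $F'(x^*)$ plays no further part.
* The points $y_n$, $z_n$ and $x_{n+1}$ all have the form $x_n-SG(x_n)$, with $S=I$, $S=-\alpha I$ and $S=(I-\frac12H_n)^{-1}$ respectively. One estimate, valid for every bounded operator $S$, therefore covers all three.

Both devices have classical sources. The first is affine invariance, studied by Deuflhard and Heindl [4] and used by Ferreira and Svaiter [7] to simplify the proof of Kantorovich's theorem. Gander [8] treats Halley-type steps as weighted Newton corrections. Estimating a step through its deviation from the Newton step is the idea of inexact Newton theory [3, 11], and [6, Lemma 13] is a close relative of our inequality (2.12). The contribution here is to arrange these devices so that they give exactly the bounds of [1]. The proof uses only the geometric series and the fundamental theorem of calculus.

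We write $U(x,\rho)$ and $\overline U(x,\rho)$ for the open and closed balls with center $x$ and radius $\rho$. Section 2 contains the theorem and its proof, and Section 3 contains the examples.

## 2. Local convergence

Fix $L_0,L,M>0$, $p,\lambda\in(0,1]$ and $\alpha\in\mathbb R$. For $0\le t<L_0^{-1/p}$ put

$$\ell(t)=\frac{L}{1-L_0t^p},\qquad m(t)=\frac{M}{1-L_0t^p},$$

and

$$
\begin{aligned}
g_1(t)&=\frac{\ell(t)\,t^p}{1+p}, & g_2(t)&=g_1(t)+m(t)\,|1+\alpha|,\\
g_3(t)&=\frac{\ell(t)}{2\lambda}\bigl(\lambda|\alpha|\,m(t)\,t\bigr)^p,\qquad & g_4(t)&=g_1(t)+m(t)\,\frac{g_3(t)}{1-g_3(t)},
\end{aligned}\tag{2.1}
$$

where $g_4$ is defined only while $g_3<1$. These functions are continuous and nondecreasing. Assume that $M|1+\alpha|<1$, and let

$$r=\sup\{t:\ g_2(t)<1,\ g_3(t)<1,\ g_4(t)<1\}. \tag{2.2}$$

Since $g_2(0)<1$ and $g_3(0)=g_4(0)=0$, we have $r>0$. All four functions $g_i$ are less than $1$ on $[0,r)$. These are the functions and the radius of [1]; see Remark 2.2(a).

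**Theorem 2.1** (Argyros and George [1]). *Let $F:D\subseteq X\to Y$ be Fréchet differentiable, and let $x^*\in D$ be a zero of $F$ at which $F'(x^*)$ has a bounded inverse. Assume that $M|1+\alpha|<1$, that $\overline U(x^*,r)\subseteq D$, and that for all $u,v\in D$*

$$\|F'(x^*)^{-1}(F'(u)-F'(x^*))\|\le L_0\|u-x^*\|^p, \tag{2.3}$$

$$\|F'(x^*)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|^p, \tag{2.4}$$

$$\|F'(x^*)^{-1}F'(u)\|\le M. \tag{2.5}$$

*Then for every $x_0\in U(x^*,r)$ the iterates (1.2) exist, lie in $U(x^*,r)$ and tend to $x^*$. With $t_n=\|x_n-x^*\|$, we have for all $n\ge0$*

$$\|y_n-x^*\|\le g_1(t_n)\,t_n, \tag{2.6}$$

$$\|z_n-x^*\|\le g_2(t_n)\,t_n, \tag{2.7}$$

$$\|\tfrac12H_n\|\le g_3(t_n)<1, \tag{2.8}$$

$$\|x_{n+1}-x^*\|\le g_4(t_n)\,t_n. \tag{2.9}$$

*The right sides of (2.6), (2.7) and (2.9) are strictly less than $t_n$ unless $x_n=x^*$.*

*Proof.* Suppose that $x=x_n\in U(x^*,r)$. Put $e=x-x^*$ and $t=\|e\|$, and evaluate $\ell$, $m$ and the $g_i$ at $t$.

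By (2.3), $\|I-F'(x^*)^{-1}F'(x)\|\le L_0t^p<1$. The geometric series shows that $F'(x)$ is invertible, with $\|F'(x)^{-1}F'(x^*)\|\le(1-L_0t^p)^{-1}$. By (2.5) and (2.4), the map $G(u)=F'(x)^{-1}F(u)$ therefore satisfies

$$\|G'(u)\|\le m,\qquad \|G'(u)-I\|\le\ell\,\|u-x\|^p\qquad(u\in D). \tag{2.10}$$

Since $G(x^*)=0$, we have $G(x)=\int_0^1G'(x-\theta e)\,e\,d\theta$, so

$$\|G(x)\|\le mt,\qquad \|e-G(x)\|\le\int_0^1\ell\,(\theta t)^p\,t\,d\theta=g_1t. \tag{2.11}$$

Hence, for every bounded linear operator $S$ on $X$,

$$\|x-SG(x)-x^*\|=\|e-G(x)+(I-S)G(x)\|\le\bigl(g_1+m\|I-S\|\bigr)\,t. \tag{2.12}$$

Taking $S=I$ and $S=-\alpha I$ gives (2.6) and (2.7). The point $w=x+\lambda\alpha G(x)$ lies between $x$ and $z_n$, and so belongs to $U(x^*,r)$. Thus $K=\frac12H_n=(G'(w)-I)/(2\lambda)$ is defined. By (2.10) and (2.11),

$$\|K\|\le\frac{\ell}{2\lambda}\,(\lambda|\alpha|mt)^p=g_3<1,$$

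which is (2.8).

Now take $S=(I-K)^{-1}=I+K+K^2+\cdots$, for which $\|I-S\|\le g_3/(1-g_3)$. The last line of (1.2) reads

$$x_{n+1}=x-(I+KS)G(x)=x-SG(x),$$

so (2.12) gives (2.9).

In particular $t_{n+1}\le t_n<r$, so by induction the argument applies at every step. Since $g_4$ is nondecreasing, $t_n\le g_4(t_0)^n\,t_0\to0$. $\square$

**Remark 2.2.**

(a) The number (2.2) is the first point at which one of $g_2,g_3,g_4$ reaches $1$. It is thus the radius $\min\{r_2,r_3,r_4\}$ of [1]. We have corrected three misprints in the definitions given there, in agreement with the calculations of that paper:

* the interval of definition ends at $L_0^{-1/p}$;
* the denominator in $g_2$ is $1-L_0t^p$;
* the parameter factor in $g_3$ is $|\alpha|^p\lambda^{p-1}$.

The strict decrease of the errors asserted in [1] of course requires $x_n\ne x^*$. Also, [1] infers convergence from $t_{n+1}<t_n$, which alone does not force the limit to be zero. The last line of our proof fills this gap in the standard way, as in [6, 9].

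(b) The convergence has order at least $1+p$. Indeed, (2.1) shows that $g_4(t)/t^p$ is nondecreasing on $(0,r)$. If $t_0>0$ and $q=g_4(t_0)$, then (2.9) gives $t_{n+1}/t_0\le q\,(t_n/t_0)^{1+p}$. By induction,

$$\|x_n-x^*\|\le q^{((1+p)^n-1)/p}\,\|x_0-x^*\|.$$

(c) If $X\ne\{0\}$, then (2.5) at $u=x^*$ gives $M\ge1$. The condition $M|1+\alpha|<1$ then forces $-2<\alpha<0$. This excludes $\alpha=1$, the value for which DHM imitates Halley's method. In the proof, however, the condition serves only to keep $z_n$, and hence $w$, in the ball. For every real $\alpha$, (2.11) gives

$$\|w-x^*\|\le(1+\lambda|\alpha|m)\,t.$$

So we may replace the assumptions $M|1+\alpha|<1$ and $\overline U(x^*,r)\subseteq D$ by the existence of $\rho\in(0,L_0^{-1/p})$ with

$$g_3(\rho)<1,\qquad g_4(\rho)<1,\qquad U\bigl(x^*,(1+\lambda|\alpha|m(\rho))\rho\bigr)\subseteq D.$$

The same proof then shows that, for $x_0\in U(x^*,\rho)$, the sequence $\{x_n\}$ exists, stays in that ball and converges to $x^*$. Estimates (2.6)–(2.9) still hold, although $g_2$ may now exceed $1$.

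## 3. Numerical Examples

The first example illustrates the theorem, and the second illustrates Remark 2.2(c).

**Example 3.1.** For the function (1.3) we have $x^*=0$ and $F'(x)=1+|x|^{1/2}$. Conditions (2.3)–(2.5) hold with $p=\frac12$, $L_0=L=1$ and $M=2$. Take $\alpha=-1$ and $\lambda=1$, so that $g_2=g_1$. Then:

| $t$ | $g_1$ | $m$ | $g_3$ | $g_4$ |
|---|---|---|---|---|
| $1/25$ | $1/6$ | $5/2$ | $\sqrt{10}/16<1/5$ | $<19/24$ |
| $1/16$ | $2/9$ | $8/3$ | $\sqrt6/9>1/4$ | $>10/9$ |

Hence $1/25<r<1/16$, and DHM converges whenever $|x_0|\le1/25$. In the notation of the proof, as $x=x_n\to0$,

$$G(x)=x\bigl(1-\tfrac13|x|^{1/2}+O(|x|)\bigr),\qquad K=-\tfrac12|x|^{1/2}+O(|x|^{3/4}).$$

It follows that $x_{n+1}=\frac56x_n|x_n|^{1/2}+O(|x_n|^{7/4})$. The order $1+p$ of Remark 2.2(b) is therefore exact in this example.

**Example 3.2.** Let $F(x)=\exp(x)-1$ on $D=[-\frac12,\frac12]$, with $x^*=0$ and $\alpha=\lambda=1$. Conditions (2.3)–(2.5) hold with $p=1$ and $L_0=L=M=2$. Theorem 2.1 does not apply, because $\alpha=1$. At $\rho=1/12$, however,

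$$\ell=m=\tfrac{12}5,\qquad g_3=\tfrac6{25},\qquad g_4=\tfrac{163}{190},\qquad(1+m)\rho=\tfrac{17}{60}<\tfrac12.$$

By Remark 2.2(c), DHM converges to $0$ whenever $|x_0|<1/12$.
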